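# On the Operational Meaning of Wasserstein Label Shift via Le Cam Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein label shift of Le et al. compares two domains through the laws of their class posteriors. By Blackwell's theorem, it vanishes exactly when every learning task has the same Bayes risk in both domains. We prove the sharp quantitative form of this theorem for every norm on the label simplex. If all Bayes risks agree within $\epsilon$, the largest possible label shift is $(1+o(1))\sqrt{\epsilon/\lambda^*}$, where $\lambda^*$ is the best strong-properness constant of a $[0,1]$-valued loss. At $\epsilon=1/n$, it equals the per-round minimax regret of an $n$-round online game, up to a logarithm. No logarithm is lost in Hölder bounds, or when the norm comes from a metric on the labels. In the latter case, Talagrand's $\gamma_2$ functional gives the answer at every scale. For the $\ell_1$ norm with $M$ classes, a transition occurs at $\epsilon\asymp1/\ln M$, and we find its exact limiting curve.

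## 1 Introduction

A theory of domain adaptation (DA) needs a way to say how differently two domains are labeled. Classical bounds [5] compare the two labeling functions at the same input, which says little when the supports are disjoint. Le et al. [1] instead transport the target onto the source in the most favorable way and measure the disagreement that remains. The resulting label shift $LS(S,T)$ is the Wasserstein distance between the laws of the class posteriors.

This definition is geometric, and the bounds in [1] relate it to other distances on the label simplex. A learner, however, cares about risk. Can two domains have a large label shift while every task is almost equally hard in both? Put differently, suppose that each domain can be translated into the other by its own randomized map, nearly preserving labels. Must a single alignment then nearly preserve the posteriors? Blackwell's theorem [6] settles the exact case. We study the approximate case, where the answer depends on the geometry of the labels.

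**Contribution.** Let $\omega(\epsilon)$ be the largest label shift between two domains whose Bayes risks differ by at most $\epsilon$ on every task.

**1.** For every norm, we determine $\lim_{\epsilon\to0}\omega(\epsilon)/\sqrt\epsilon$ exactly and give a matching non-asymptotic upper bound (Theorem 3).

**2.** We show that controlling label shift by risks is equivalent to online learning, with constants independent of the norm and the number of classes (Theorem 4).

**3.** For every metric on the labels and every $\epsilon$, we determine $\omega(\epsilon)$ up to universal constants (Theorem 5). We do the same for the $\ell_s^s$ costs used in [1], and find the exact many-class limit for $\ell_1$ (Theorem 6 and Proposition 7).

**Related works.** Le Cam [12] introduced the comparison of experiments by their risks up to an error. For a fixed finite label set, his distance metrizes weak convergence of posterior laws [18]; see also [11]. This is a qualitative statement. For two labels, Feng, Qian and Tang [10] express the one-sided risk gap as a relaxed earth mover's distance. For $\ell_1$, Pinsker's inequality and the continuity of conditional entropy give a bound of order $\sqrt{\epsilon\ln(M/\epsilon)}$, which we regard as folklore. Le Cam's distance has also been applied to learned representations [3].

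The closest work in method is by Cepedello Boiso [8]. He proved that Lipschitz functions on a Banach space can be approximated by differences of convex functions exactly when the space is superreflexive. We borrow two ideas from him: regularizing with a uniformly convex function, and separating the even levels of a tree from the odd ones. Building convex functions from suprema over martingales goes back to Pisier [14], and was connected to online learning in [16]. Neyman [13] determined the order of the maximal $\ell_1$ variation of martingales of probabilities. Strongly proper losses are due to Agarwal [2]. The other results that we use are stated in Appendix A.

## 2 Label Shift and Le Cam Distance

### 2.1 Preliminaries

**Notation.** The label set is $\mathcal Y=\{1,\dots,M\}$ with $M\ge2$. Its simplex $\mathcal Y_\Delta$ has vertices $e_y$. We fix an arbitrary norm $\|\cdot\|$ on the vectors of $\mathbb R^M$ with zero sum. Let $D$ be the diameter of $\mathcal Y_\Delta$ in this norm, and put
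$$\mathcal G=\{g\in\mathbb R^M:\ \langle g,p-q\rangle\le\|p-q\|\ \text{ for all }p,q\in\mathcal Y_\Delta\}.$$
The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants. Martingales are defined on finite probability spaces.

A domain $S$ consists of an atomless distribution $\mathbb P^S$ on a Polish space and a labeling function $f^S$ with values in $\mathcal Y_\Delta$. Its *posterior law* is $\mu_S=f^S\#\mathbb P^S$. Every distribution on $\mathcal Y_\Delta$ is a posterior law, as one sees by taking the input space $\mathcal Y_\Delta\times[0,1]$.

### 2.2 Background on comparing domains

By Definition 1 and Proposition 2 of [1],
$$LS(S,T)=\inf_{L\#\mathbb P^T=\mathbb P^S}\mathbb E_{\mathbb P^T}\|f^T(x)-f^S(L(x))\|=\mathcal W_{\|\cdot\|}(\mu_S,\mu_T).$$
We write $LS_s$ for the same quantity with the cost $\|\cdot\|^s$.

A *task* is a nonempty set $\mathcal A\subset[0,1]^M$ of actions, where $\ell\in\mathcal A$ costs $\ell_y$ when the label is $y$. Its Bayes risk in $S$ is $\int H_{\mathcal A}\,d\mu_S$, where $H_{\mathcal A}(p)=\inf_{\ell\in\mathcal A}\langle\ell,p\rangle$. Let $\mathcal C$ be the set of all functions $H_{\mathcal A}$.

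**Definition 1.** The Le Cam distance between two domains and the modulus of the label shift are
$$LC(S,T)=\sup_{H\in\mathcal C}\Big|\int H\,d(\mu_S-\mu_T)\Big|,\qquad \omega(\epsilon)=\sup\{LS(S,T):LC(S,T)\le\epsilon\}.$$

This is the prior-weighted form of Le Cam's distance. The label marginals may differ, so the open-set, partial-set and universal settings of [1] are all included. By the randomization criterion [12, 18], $LC$ also measures how well randomized maps of the inputs can turn each joint law of input and label into the other, in total variation. Our proofs do not use this fact.

### 2.3 The exact constant

**Definition 2.** Let $\lambda^*$ be the largest $\lambda$ for which some loss $\ell:\mathcal Y_\Delta\to[0,1]^M$ satisfies
$$\langle\ell(p)-\ell(q),q\rangle\ge\lambda\|p-q\|^2\qquad\text{for all }p,q\in\mathcal Y_\Delta. \tag{1}$$

The left side is the excess risk of predicting $p$ when the truth is $q$. The Brier loss shows that $\lambda^*>0$. Taking $p,q$ to be vertices shows that $\lambda^*\le D^{-2}$.

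**Theorem 3.** *For every norm, the following hold.*

*(i) All domains satisfy*
$$LS(S,T)\le\sqrt{LC(S,T)/\lambda^*}+5D\cdot LC(S,T).$$

*(ii) The leading constant is exact:*
$$\lim_{\epsilon\to0}\frac{\omega(\epsilon)}{\sqrt\epsilon}=\frac1{\sqrt{\lambda^*}}.$$

Thus an extremal problem over all pairs of domains and all tasks reduces to the design of one loss. For the Euclidean norm, $\ell_y(p)=\frac12\|p-e_y\|_2^2$ gives $\lambda^*=1/2$, so $\omega(\epsilon)\sim\sqrt{2\epsilon}$ for every $M$. The pairs constructed for (ii) have identical label marginals.

**Consequence for invariant representations:** Suppose that feature extractors give the pair (feature, label) the same law in both domains. On any task, the best risk attainable from the features is then at least the larger of the two Bayes risks. Hence the worst excess risk over tasks and domains is at least $LC(S,T)$, which is at least $\lambda^*LS(S,T)^2/36$ by (i). This is a counterpart, in ordinary excess risk, of the trade-off in Theorem 4 of [1].

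## 3 Label Shift at All Scales via Online Learning

### 3.1 General norms

Theorem 3(ii) fixes the label space before letting $\epsilon\to0$. With many classes, we need bounds that are uniform in both.

Consider the following game. In round $t$, a learner picks $p_t\in\mathcal Y_\Delta$ and an adversary then reveals $g_t\in\mathcal G$. Let $R_n$ be the minimax value of the regret
$$\max_y\sum_{t\le n}g_t(y)-\sum_{t\le n}\langle g_t,p_t\rangle.$$

**Theorem 4.** *For every norm, the following hold.*

*(i) For every $n\ge1$,*
$$c\,\omega(1/n)\le\frac{R_n}n\le C\,\omega(1/n)\ln\frac{eD}{\omega(1/n)}.$$

*(ii) For every $a\in(0,1/2]$, there is $c_a>0$, depending only on $a$, such that*
$$c_a\sup_n\frac{R_n}{n^{1-a}}\le\sup_{0<\epsilon\le1}\frac{\omega(\epsilon)}{\epsilon^a}\le C\sup_n\frac{R_n}{n^{1-a}}.$$

By (i), small risk gaps force small label shift uniformly over a family of label spaces if and only if the family is uniformly online learnable. By (ii), an inequality $LS\lesssim LC^a$ is equivalent to a regret bound $R_n\lesssim n^{1-a}$, including at the endpoint $a=1/2$.

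### 3.2 Labels with a metric

Labels often carry a metric $\rho$, as in class hierarchies, multi-label prediction and discretized regression. The natural norm $\|p-q\|$ is then the 1-Wasserstein distance on $(\mathcal Y,\rho)$, and $\mathcal G$ consists of the 1-Lipschitz functions. For $A\subset\mathcal Y$, Talagrand's functional is
$$\gamma_2(A)=\inf\max_{y\in A}\sum_{j\ge0}2^{j/2}\rho(y,A_j),$$
where the infimum is over subsets $A_j\subset A$ with $|A_0|=1$ and $|A_j|\le2^{2^j}$.

**Theorem 5.** *For every metric $\rho$ and every $\epsilon\in(0,1]$,*
$$\omega(\epsilon)\asymp\min_{\emptyset\ne A\subset\mathcal Y}\Big\{\max_y\rho(y,A)+\sqrt\epsilon\,\gamma_2(A)\Big\}.$$
*Moreover, $\omega(1/n)\asymp R_n/n$ for every $n$.*

For example, labels in the unit ball of $\mathbb R^d$ satisfy $LS\le C\sqrt{d\cdot LC}$, however many labels there are.

### 3.3 The $\ell_s^s$ costs

The label shift experiments of [1] use the $\ell_1$ norm. Define
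$$\Phi(t)=\sup\{\|P-Q\|_1:KL(P\|Q)\le t\},$$
where $P,Q$ range over distributions on finite sets. This is the optimal form of Pinsker's inequality, parametrized in [9]. It satisfies $\Phi(t)\sim\sqrt{2t}$ as $t\to0$, and $\Phi(t)\to2$ as $t\to\infty$.

**Theorem 6.** *For the $\ell_1$ norm and every $t>0$,*
$$\lim_{M\to\infty}\omega\Big(\frac t{\ln M}\Big)=\Phi(t).$$
*Moreover, $1/\lambda^*=(2+o(1))\ln M$.*

Risk gaps much smaller than $1/\ln M$ therefore force a vanishing label shift. Much larger gaps, even if they tend to zero, allow a label shift close to the maximal value $2$.

**Proposition 7.** *Let $\omega_s$ be the modulus for the cost $\|\cdot\|_s^s$, and let $\epsilon\in(0,1]$. For $1\le s\le2$,*
$$\omega_s(\epsilon)\asymp\min\Big\{1,\ \epsilon\ln M,\ \frac\epsilon{s-1}\Big\}^{s/2}.$$
*For $s\ge2$, we have $\omega_s(\epsilon)\asymp\epsilon$.*

## 4 Conclusion

We have determined how much Wasserstein label shift can be hidden from all learning tasks. The answer is exact for small risk gaps under every norm. It is sharp up to universal constants at all scales for every label metric and every $\ell_s^s$ cost. We do not know whether the logarithm in Theorem 4(i) is necessary for other norms. All results concern population quantities, and we do not address their estimation.

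---

# Supplement

Appendix A states the cited results. Appendix B proves Theorems 3–5. Appendix C proves Theorem 6 and Proposition 7.

## A Definitions and cited results

**Sequential complexities.** Let
$$\mathfrak R_n=\sup\ \mathbb E\max_y\sum_{t\le n}\sigma_tg_t(y),$$
where the $\sigma_t$ are independent uniform signs and $g_t\in\mathcal G$ may depend on $\sigma_1,\dots,\sigma_{t-1}$.

An *$\alpha$-shattered tree* is a complete binary tree with a label at each leaf and a pair $(g_v,s_v)\in\mathcal G\times\mathbb R$ at each internal node $v$. We require $g_v(y)\ge s_v+\alpha/2$ for labels below the child $v^+$, and $g_v(y)\le s_v-\alpha/2$ for labels below the child $v^-$. Let $\mathrm{fat}_\alpha$ be the largest depth of such a tree.

Adding constants to the functions $g$ changes none of $R_n$, $\mathfrak R_n$ and $\mathrm{fat}_\alpha$. We may therefore take them in $[0,D]^M$ when applying the next two results.

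- **(F1)** [15] $R_n\le2\mathfrak R_n$.
- **(F2)** [7, Sections 3–4] For every $b>0$, $\ \mathfrak R_n/n\le C\big(b+\int_b^\infty\sqrt{\mathrm{fat}_\alpha/n}\,d\alpha\big)$. The integrand vanishes for $\alpha>D$.

**Chaining.** A *separated tree* in a finite metric space $(A,\rho)$ is a rooted tree whose leaves are distinct points of $A$. Each internal node $v$ has $\deg v\ge2$ children and a radius $r(v)>0$. Leaves below different children of $v$ are at distance at least $r(v)$, and $r(w)\le r(v)/2$ for each internal child $w$ of $v$.

- **(F3)** [17, Chapter 2] If a centered process satisfies $\mathbb P(|X_y-X_{y'}|>u)\le2e^{-u^2/(2\rho(y,y')^2)}$ for all $y\ne y'$ and $u>0$, then $\mathbb E\max_{y\in A}X_y\le C\gamma_2(A)$.
- **(F4)** [17, Section 3.1] Every finite metric space $A$ contains a separated tree in which every leaf $y$ satisfies $\sum_{v\text{ above }y}r(v)\sqrt{\ln\deg v}\ge c\gamma_2(A)$.

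**Strong convexity.**

- **(F5)** [4] For $1<s\le2$, the function $\Psi=\|\cdot\|_s^2$ satisfies $\Psi(q)-\Psi(p)-\langle\nabla\Psi(p),q-p\rangle\ge(s-1)\|q-p\|_s^2$.

## B Proofs of the key results

### B.1 Useful lemmas

Write $|x|=\|x\|_1$ and $\bar x=x/|x|$. We extend a function $F$ on $\mathcal Y_\Delta$ to the nonnegative orthant by $F(x)=|x|F(\bar x)$ and $F(0)=0$. A *splitting* of $p$ is a finitely valued random point $q\in\mathcal Y_\Delta$ with mean $p$. For a nondegenerate segment $I=[p-v,p+v]\subset\mathcal Y_\Delta$, put
$$J_I(H)=\frac{H(p)-\frac12H(p+v)-\frac12H(p-v)}{\|v\|^2}.$$

**Lemma 8.** *(i) For $K\ge0$, we have $H\in K\mathcal C$ if and only if the extension of $H$ is concave and*
$$0\le H(x+z)-H(x)\le K|z|\qquad\text{for all }x,z\ge0.$$
*In particular, $\mathcal C$ is convex, equicontinuous and compact in the uniform norm.*

*(ii) We have $\lambda^*=\max_{H\in\mathcal C}\inf_IJ_I(H)$. A maximizer $H^*$ satisfies, for every splitting $q$ of every $p$,*
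$$H^*(p)-\mathbb EH^*(q)\ge\lambda^*\,\mathbb E\|q-p\|^2. \tag{2}$$

*Proof.* (i) Necessity is clear. Conversely, let $\ell$ be a supergradient of $H$ at an interior point $x$ of the orthant. Homogeneity gives $H\le\langle\ell,\cdot\rangle$, with equality at $x$. Testing at $x\pm te_y$ for small $t>0$ gives $0\le\ell_y\le K$. The infimum of these linear functions equals $H$ in the interior, and hence everywhere by continuity.

(ii) Suppose that $\ell$ satisfies (1). Then $H(q)=\langle\ell(q),q\rangle$ belongs to $\mathcal C$, and $H(q)\le\langle\ell(p),q\rangle-\lambda\|q-p\|^2$. Averaging over a splitting gives (2) for $H$ and $\lambda$. In particular, $J_I(H)\ge\lambda$ for all $I$.

Conversely, suppose that $H=H_{\mathcal A}$, with $\mathcal A$ closed, and that $J_I(H)\ge\lambda$ for all $I$. Let $\ell(p)\in\mathcal A$ attain $H(p)$. For $v=q-p$, the function
$$u(t)=H(p+tv)-\langle\ell(p),p+tv\rangle+\lambda t^2\|v\|^2$$
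is continuous and midpoint concave on $[0,1]$, hence concave. Also $u(0)=0$ and $u(t)\le\lambda t^2\|v\|^2$. Letting $t\to0$ in $u(1)\le u(t)/t$ gives $u(1)\le0$, which is (1). The maximum is attained by compactness. ∎

All our upper bounds follow from the next lemma.

**Lemma 9.** *Let $s\in[1,2]$, $\eta\ge0$ and $H\in K\mathcal C$. Suppose that every splitting $q$ of every $p$ satisfies*
$$\mathbb E\|q-p\|^s\le\eta+H(p)-\mathbb EH(q).$$
*Then $LS_s(S,T)\le\eta+(K+5D^s)\,LC(S,T)$.*

*Proof.* Both distances are symmetric, so we may assume that $\int H\,d(\mu_S-\mu_T)\ge0$. By Kantorovich duality, there are continuous $\phi,\psi$ with
$$LS_s=\int\phi\,d\mu_S-\int\psi\,d\mu_T,\qquad\phi(q)=\min_p\{\psi(p)+\|q-p\|^s\}.$$
Then $\phi$ is $2D^{s-1}$-Lipschitz. After adding a constant to both potentials, we have $0\le\phi\le D^s$.

For nonzero $x,z\ge0$,
$$\phi(x+z)-\phi(x)=|z|\,\phi(\overline{x+z})+|x|\big(\phi(\overline{x+z})-\phi(\bar x)\big).$$
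Since $\|\overline{x+z}-\bar x\|\le D|z|/|x+z|$, this increment lies in $[-2D^s|z|,3D^s|z|]$. The same holds if $x$ or $z$ is zero. Hence $F=\phi+H+2D^s|\cdot|$ satisfies
$$0\le F(x+z)-F(x)\le K'|z|,\qquad K'=K+5D^s.$$

Let $G(x)$ be the supremum of $\sum_iF(x_i)$ over finite decompositions $x=\sum_ix_i$ with $x_i\ge0$. This function is nonnegative, homogeneous and superadditive, so it is concave and nondecreasing. If $x+z=\sum_iu_i$ with $u_i\ge 0$, dividing each coordinate proportionally gives $u_i=x_i+z_i$ with $\sum x_i=x$ and $\sum z_i=z$. Thus $G(x+z)\le G(x)+K'|z|$, and Lemma 8 gives $G\in K'\mathcal C$.

On the simplex, $G(p)-2D^s$ is the supremum of $\mathbb E[\phi(q)+H(q)]$ over splittings of $p$. The hypothesis therefore gives
$$\phi+H\le G-2D^s\le\psi+H+\eta.$$
It follows that
$$LS_s\le\eta+\int(G-H)\,d(\mu_S-\mu_T)\le\eta+K'\,LC.\qquad∎$$

For a martingale $p_0,\dots,p_n$ in $\mathcal Y_\Delta$ and a function $\phi$, define
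$$\mathrm{Alt}(\phi)=\frac1n\sum_{t=1}^n(-1)^{t+1}\,\mathbb E[\phi(p_t)-\phi(p_{t-1})].$$

**Lemma 10.** *If $\phi$ is 1-Lipschitz on the values of the martingale, then $\omega(1/n)\ge\mathrm{Alt}(\phi)$.*

*Proof.* Choose $t$ uniformly from $\{1,\dots,n\}$. Among $p_{t-1}$ and $p_t$, let $\mu_S$ be the law of the one with odd index and $\mu_T$ the law of the other. Then $\int\phi\,d(\mu_S-\mu_T)=\mathrm{Alt}(\phi)$, so $LS\ge\mathrm{Alt}(\phi)$. For $H\in\mathcal C$, the sequence $\mathbb EH(p_t)$ is nonincreasing and lies in $[0,1]$. Hence $|\mathrm{Alt}(H)|\le1/n$, and so $LC\le1/n$. ∎

**Lemma 11.** *Suppose that $\mathrm{fat}_\alpha\ge k\ge1$. For every $n$, there are an $n$-step martingale with a deterministic start and a 1-Lipschitz function $\phi:\mathcal Y_\Delta\to[0,\alpha/8]$ such that*
$$\mathrm{Alt}(\phi)\ge\frac\alpha{32}\min\{1,\sqrt{k/n}\}.$$

*Proof.* Take an $\alpha$-shattered tree of depth $k$. Put $N=2\lceil\sqrt{n/k}\rceil$ and $h=\alpha/(4N)$.

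We define points from the leaves upward. At a leaf $v$ with label $y$, let $q_v=e_y$. At an internal node $v$ and for integers $|i|\le N$, let $x_{v,i}$ be the point of $[q_{v^-},q_{v^+}]$ where $\langle g_v,\cdot\rangle=s_v+ih$. Set $q_v=x_{v,0}$. These points exist because each $q_w$ is supported on the labels below $w$. Call $x_{v,i}$ odd or even according to $i$, and call the leaf points even.

Every odd point is at distance at least $h$ from every even point:

- If both belong to the node $v$, then $g_v$ separates them by at least $h$.
- If one belongs to $v$ and the other to a proper descendant, then $|\langle g_v,\cdot\rangle-s_v|$ is at most $\alpha/4$ at the first and at least $\alpha/2$ at the second.
- Otherwise, the function at their lowest common ancestor separates them by at least $\alpha$.

Hence $\phi=(h-\mathrm{dist}(\cdot,\text{odd points}))_+$ equals $h$ at odd points and $0$ at even points.

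Start the martingale at $q_{\mathrm{root}}$. At node $v$, run a simple random walk on the index $i$. On reaching $i=\pm N$, move within the same time step to $q_{v^-}$ or $q_{v^+}$, with probabilities that preserve the mean. Stay put from the time $\tau$ at which a leaf is reached. Since $N$ is even, the parity of the point agrees with that of the time up to $\tau$. Therefore
$$\mathrm{Alt}(\phi)=h\,\mathbb E\min(n,\tau)/n.$$

The time $\tau$ is a sum of $k$ independent exit times. By Kolmogorov's maximal inequality, each exceeds $N^2/2$ with probability at least $1/2$. So with probability at least $1/2$, at least half of them do, and then $\tau\ge kN^2/4\ge n$. Thus $\mathrm{Alt}(\phi)\ge h/2$. Finally, $N\le4\max\{1,\sqrt{n/k}\}$. ∎

### B.2 Proof of Theorem 3

**(i)** For $K>0$, we have $t\le1/(4K\lambda^*)+K\lambda^*t^2$. By (2), Lemma 9 applies with $s=1$, $H=KH^*$ and $\eta=1/(4K\lambda^*)$. Taking the infimum over $K$ gives the claim.

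**(ii)** Part (i) bounds the upper limit. For the lower limit, fix $\lambda>\lambda^*$. We find segments that witness $\lambda^*<\lambda$ and place the two posterior laws on interlaced grids along them.

*Choice of segments.* By Lemma 8, the open sets $\{H:J_I(H)<\lambda\}$ cover the compact set $\mathcal C$. Take a finite subcover, given by segments $I_j$. By the minimax theorem, there is a probability vector $(\theta_j)$ with
$$\max_{H\in\mathcal C}\sum_j\theta_jJ_{I_j}(H)<\lambda. \tag{3}$$
By equicontinuity, (3) survives a slight shrinking of the segments.

On each line that contains a segment, fix an origin and an arclength coordinate for $\|\cdot\|$. Shrink the segments so that their endpoints have rational coordinates. There is then a positive integer $Q$ such that, for every $h=1/(Qm)$ with $m\in\mathbb N$, all endpoints and midpoints are even multiples of $h$.

*One segment.* For $I=[p-v,p+v]$, put $N=\|v\|/h$ and $x_i=p+iv/N$. The weights $w_i=(N-|i|)/N^2$, for $|i|<N$, sum to one. Draw $i$ from these weights, and let $i'=i\pm1$ with equal probabilities. Among $x_i$ and $x_{i'}$, let $\mu_I$ be the law of the one with odd index and $\nu_I$ the law of the other.

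For $H\in\mathcal C$, let $b_i=H(x_i)-\frac12H(x_{i-1})-\frac12H(x_{i+1})\ge0$. By construction and by summation by parts, respectively,
$$\int H\,d(\mu_I-\nu_I)=\sum_i(-1)^{i+1}w_ib_i,\qquad\sum_iw_ib_i=h^2J_I(H).$$
Hence $|\int H\,d(\mu_I-\nu_I)|\le h^2J_I(H)$.

*The two domains.* Let $\mu_S=\sum_j\theta_j\mu_{I_j}$ and $\mu_T=\sum_j\theta_j\nu_{I_j}$. By (3), $LC\le\lambda h^2$.

An odd grid point is at distance at least $h$ from the even grid points of its own line. There are finitely many lines, and they do not depend on $h$. So only $O(1)$ grid points of a segment lie within $h$ of a different line, and each has mass $O(h)$. Therefore
$$LS\ge\int\mathrm{dist}(x,\mathrm{supp}\,\mu_T)\,d\mu_S(x)\ge h(1-O(h)).$$
The ratio of consecutive values of $h$ tends to one, and $\omega$ is nondecreasing. Thus $\liminf_{\epsilon\to0}\omega(\epsilon)/\sqrt\epsilon\ge\lambda^{-1/2}$. Let $\lambda\downarrow\lambda^*$. ∎

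### B.3 Proof of Theorem 4

**Regret bounds the variation of martingales.** Let $p_0,\dots,p_n$ be a martingale in $\mathcal Y_\Delta$. Choose adapted $g_t\in\mathcal G$ with $\langle g_t,p_t-p_{t-1}\rangle=\|p_t-p_{t-1}\|$. Let the adversary play $g_t'=\frac12(g_t-\mathbb E_{t-1}g_t)\in\mathcal G$. Every learner then has expected gain zero, so
$$R_n\ge\mathbb E\sum_t\langle g'_t,p_n\rangle=\mathbb E\sum_t\langle g'_t,p_t-p_{t-1}\rangle=\frac12\sum_t\mathbb E\|p_t-p_{t-1}\|. \tag{4}$$
Splitting the midpoint of a diameter shows that $D\le4R_n$.

Let $\mathcal B=\{2p-p':p,p'\in\mathcal Y_\Delta\}$. By decomposing its last value, we can write any martingale in $\mathcal B$ as $2p_t-p_t'$, with $p_t,p'_t$ martingales in $\mathcal Y_\Delta$. By (4), its expected variation over $n$ steps is at most $6R_n$.

**Construction of a task.** For $x\in\mathcal B$ and $0\le j\le n$, let $U_j(x)$ be the supremum of $\sum_{t=1}^j\mathbb E\|x_t-x_{t-1}\|$ over martingales in $\mathcal B$ with $\mathbb Ex_0=x$. Mixing martingales shows that $U_j$ is concave. Also $0\le U_j\le6R_n$.

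Given a splitting $q$ of $p$, attach to each value of $q$ a nearly optimal martingale with that mean. Then $p,x_0,\dots,x_j$ is a martingale, and $\mathbb E\|x_0-p\|\ge\mathbb E\|q-p\|$ by Jensen's inequality. Hence
$$U_{j+1}(p)\ge\mathbb E\|q-p\|+\mathbb EU_j(q).$$
Averaging over $0\le j<n$, we find that $U=\frac1n\sum_{j<n}U_j$ satisfies
$$\mathbb E\|q-p\|\le6R_n/n+U(p)-\mathbb EU(q).$$

Every $p\in\mathcal Y_\Delta$ lies in the relative interior of $\mathcal B$, since $p+e_y-e_{y'}\in\mathcal B$ for all $y,y'$. So there is $\ell\in\mathbb R^M$ with $U\le\langle\ell,\cdot\rangle$ on $\mathcal B$ and equality at $p$. Testing at $e_y$ and $2p-e_y$ gives $0\le\ell_y\le2U(p)\le12R_n$. The restriction of $U$ to the simplex therefore lies in $12R_n\mathcal C$, and Lemma 9 yields
$$\omega(1/n)\le(6R_n+12R_n+5D)/n\le38R_n/n. \tag{5}$$
This proves the first inequality of (i). Taking $n=\lfloor1/\epsilon\rfloor$ proves the second inequality of (ii).

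**The converse in (i).** Lemmas 10 and 11 give
$$\omega(1/n)\ge\frac\alpha{32}\min\{1,\sqrt{\mathrm{fat}_\alpha/n}\}\qquad\text{for all }\alpha>0. \tag{6}$$
Put $b=32\,\omega(1/n)$. For $\alpha>b$, inequality (6) forces $\sqrt{\mathrm{fat}_\alpha/n}\le b/\alpha$. Inserting this in (F2) and using (F1) completes (i).

**The converse in (ii).** Let $A=\sup_\epsilon\omega(\epsilon)/\epsilon^a$.

Suppose that $a<1/2$. When $\mathrm{fat}_\alpha\ge1$, applying (6) with $n=\mathrm{fat}_\alpha$ gives $\mathrm{fat}_\alpha\le(32A/\alpha)^{1/a}$. For arbitrary $n$, (F1) and (F2) with $b=32An^{-a}$ now give $R_n/n\le Cb/(1-2a)$.

Suppose that $a=1/2$. Theorem 3(ii) gives $A\ge1/\sqrt{\lambda^*}$. In the definition of $\mathfrak R_n$, let $p_t$ be the conditional law of a maximizing label given $\sigma_1,\dots,\sigma_t$. Telescoping (2) gives $\sum_t\mathbb E\|p_t-p_{t-1}\|^2\le1/\lambda^*$. Consequently,
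$$\mathbb E\max_y\sum_t\sigma_tg_t(y)=\sum_t\mathbb E\langle\sigma_tg_t,p_t-p_{t-1}\rangle\le\sum_t\mathbb E\|p_t-p_{t-1}\|\le\sqrt{n/\lambda^*}.$$
By (F1), $R_n\le2A\sqrt n$. ∎

### B.4 Proof of Theorem 5

Let $\Gamma(\epsilon)$ denote the minimum in the statement.

**Upper bound.** For predictable 1-Lipschitz functions $g_t$, put $X_y=\sum_{t\le n}\sigma_tg_t(y)$. We have $|X_y-X_{y'}|\le n\rho(y,y')$. By Azuma's inequality, $X_y/\sqrt n$ satisfies the hypothesis of (F3). Hence, for every nonempty $A$,
$$\mathfrak R_n\le n\max_y\rho(y,A)+C\sqrt n\,\gamma_2(A).$$
Together with (F1) and (5), this gives $\omega(1/n)\le38R_n/n\le C\,\Gamma(1/n)$. Taking $n=\lfloor1/\epsilon\rfloor$ gives $\omega(\epsilon)\le C\,\Gamma(\epsilon)$.

**A lower bound from a tree.** We claim that every separated tree in $\mathcal Y$ satisfies
$$\omega(1/n)\ge c\min_{\text{leaf }y}\ \sum_{v\text{ above }y}r(v)\min\Big\{1,\sqrt{\frac{\log_2\deg v}n}\Big\}. \tag{7}$$
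To obtain a sum over scales, we run martingales at all nodes simultaneously.

For the $\ell_1$ norm on $m$ labels, $\mathcal G$ contains $[-1,1]^m$, so $\mathrm{fat}_2\ge\lfloor\log_2m\rfloor$. Apply Lemma 11 to the simplex over the children of each internal node $v$. This gives a martingale $p^v_t$ and a function $\phi_v$ with values in $[0,1]$, 1-Lipschitz for $\ell_1$, such that
$$\mathrm{Alt}(\phi_v)\ge c\min\{1,\sqrt{(\log_2\deg v)/n}\}.$$

Take these martingales to be independent. Let $p_t$ be the law of the leaf reached by descending from the root with transition probabilities $p_t^v$. Each coordinate of $p_t$ is a product of independent martingales, so $p_t$ is a martingale.

For a distribution $p$ on the leaves, let $p(v)$ be its mass below $v$. Using the homogeneous extensions of the $\phi_v$, define
$$\phi(p)=\sum_vr(v)\,\phi_v\big((p(w))_{w\text{ child of }v}\big).$$
Then $\phi(p_t)=\sum_vr(v)p_t(v)\phi_v(p_t^v)$. The mass $p_t(v)$ is independent of $p_t^v$ and has mean $p_0(v)$. Therefore
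$$\mathrm{Alt}(\phi)=\sum_vr(v)\,p_0(v)\,\mathrm{Alt}(\phi_v)=\sum_yp_0(y)\sum_{v\text{ above }y}r(v)\,\mathrm{Alt}(\phi_v). \tag{8}$$

It remains to bound the Lipschitz constant of $\phi$. Since $|x|\,|\bar x-\bar x'|\le2|x-x'|$, each extended $\phi_v$ is 3-Lipschitz for $\ell_1$. So for $p,q$ supported on the leaves,
$$|\phi(p)-\phi(q)|\le3\sum_{w\ne\mathrm{root}}r(\mathrm{parent}(w))\,|p(w)-q(w)|=3\langle g,p-q\rangle.$$
Here $g(y)$ is the sum of $r(\mathrm{parent}(w))\,\mathrm{sign}(p(w)-q(w))$ along the path to $y$. If the paths to $y$ and $y'$ separate at $v$, the geometric decay of the radii gives
$$|g(y)-g(y')|\le4r(v)\le4\rho(y,y').$$
Thus $|\phi(p)-\phi(q)|\le12\|p-q\|$. Lemma 10 and (8) prove (7).

**Choice of the tree.** Put $n=\lceil1/\epsilon\rceil$ and $\Gamma=\Gamma(\epsilon)$. Let $A$ be a maximal set of labels with pairwise distances greater than $\Gamma/2$. Then $\max_y\rho(y,A)\le\Gamma/2$, so $\sqrt\epsilon\,\gamma_2(A)\ge\Gamma/2$ by the definition of $\Gamma$.

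If $|A|\ge2^n$, apply (7) to the star with leaves $A$ and radius $\Gamma/2$. If $|A|<2^n$, apply it to the tree given by (F4), all of whose degrees are below $2^n$. In both cases, $\omega(\epsilon)\ge\omega(1/n)\ge c\,\Gamma$. Combined with the upper bound, this proves both assertions. ∎

## C Proofs of the remaining results

### C.1 Proof of Theorem 6

The function $\Phi$ is nondecreasing. Mixing pairs of distributions on disjoint alphabets shows that it is concave, so it is continuous on $(0,\infty)$.

**Upper bound.** For $\theta\in(0,1)$, put $\tilde p=(1-\theta)p+(\theta/M)\mathbf 1$. The label-smoothed cross-entropy $\ell_y(p)=-\langle\tilde e_y,\ln\tilde p\rangle$ takes values in $[0,\ln(M/\theta)]$, and
$$\langle\ell(p)-\ell(q),q\rangle=KL(\tilde q\|\tilde p).$$
Pinsker's inequality gives
$$1/\lambda^*\le2(1-\theta)^{-2}\ln(M/\theta). \tag{9}$$

Take a supporting line $\Phi(x)\le\eta+\kappa x$ with equality at $t$. The function $H(p)=\langle\ell(p),p\rangle$ lies in $\ln(M/\theta)\,\mathcal C$. Every splitting satisfies
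$$(1-\theta)\,\mathbb E\|q-p\|_1\le\eta+\kappa\,\mathbb E\,KL(\tilde q\|\tilde p)=\eta+\kappa\big(H(p)-\mathbb EH(q)\big).$$
With $\theta=1/\ln M$, Lemma 9 yields $\omega(t/\ln M)\le\eta+\kappa t+o(1)=\Phi(t)+o(1)$.

**Lower bound.** We reveal a random codeword of the label through a noisy channel, one symbol at a time. The estimate needed is a form of soft covering [19].

Fix $\delta>0$. There are an integer $b$ and a distribution $\pi$ on $\mathbb Z_b$ such that, with $u$ uniform,
$$I:=KL(\pi\|u)<t,\qquad d:=\|\pi-u\|_1>\Phi(t)-\delta.$$
Indeed, by continuity there is a nearly optimal pair $P,Q$ with $KL(P\|Q)<t$. Perturb $Q$ to have positive rational entries, and split its letters into equally likely ones.

Let $n=\lceil(\ln M)/t\rceil$. Give each label $y$ an independent uniform codeword $x(y)\in\mathbb Z_b^n$. Draw $Y$ uniformly and put $Z_i=x_i(Y)+N_i$, with independent $N_i\sim\pi$. For a fixed codebook, the posteriors $p_k$ of $Y$ given $Z_1,\dots,Z_k$ form a martingale.

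Let $p^{(j)}$ be the law of $x_j(y)$ when $y\sim p$. Put $\iota_{k,j}=\pi(Z_j-\cdot)$ for $j\le k$, and $\iota_{k,j}=u$ for $j>k$. We claim that, on average over codebooks,
$$\sum_{k=0}^n\sum_{j=1}^n\mathbb E\|p_k^{(j)}-\iota_{k,j}\|_1\to0\qquad\text{as }M\to\infty. \tag{10}$$

Fix $k$, $j$, a value $z$ of $(Z_1,\dots,Z_k)$, and a letter $a$. Define
$$w_y=\prod_{i\le k}b\,\pi(z_i-x_i(y)),\qquad\xi_y=w_y\big(\mathbf 1\{x_j(y)=a\}-\iota_{k,j}(a)\big).$$
Over the random codebook, the $\xi_y$ are independent and centered, with $|\xi_y|\le w_y$ and $\mathbb Ew_y=1$. By Bayes' rule,
$$\mathbb P(Z_{\le k}=z\mid\text{codebook})\,\big(p_k^{(j)}(a)-\iota_{k,j}(a)\big)=b^{-k}\,\frac1M\sum_y\xi_y.$$
Fix $I'\in(I,t)$. Truncating at $w_y\le e^{nI'}$ and bounding the variance gives
$$\mathbb E\Big|\frac1M\sum_y\xi_y\Big|\le\sqrt{\frac{e^{nI'}}M}+2\,\mathbb P\Big(\sum_{i\le k}\ln\big(b\pi(N_i)\big)>nI'\Big).$$
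Both terms are exponentially small in $n$, uniformly in $k,j,z,a$. The first is small because $M\ge e^{t(n-1)}$, and the second by Hoeffding's inequality. Summing over $z$ cancels the factor $b^{-k}$, and summing over $a,j,k$ proves (10).

Fix codebooks for which (10) holds. Put $m(p)=(\|p^{(j)}-u\|_1)_{j\le n}$ and $m_k=(d\,\mathbf 1\{j\le k\})_{j\le n}$. The function
$$\phi(p)=\min_{k\text{ even}}\|m(p)-m_k\|_\infty$$
is 1-Lipschitz for $\ell_1$. Distinct vectors $m_k$ are at distance $d$, so
$$|\phi(p_k)-d\,\mathbf 1\{k\text{ odd}\}|\le\|m(p_k)-m_k\|_\infty\le\sum_j\|p_k^{(j)}-\iota_{k,j}\|_1.$$
By (10), $\mathrm{Alt}(\phi)\to d$. Since $1/n\le t/\ln M$, Lemma 10 gives $\liminf\omega(t/\ln M)\ge\Phi(t)-\delta$. This proves the limit.

Finally, this limit and Theorem 3(i) give
$$\liminf_{M\to\infty}\frac1{\lambda^*\ln M}\ge\frac{\Phi(t)^2}t,$$
and the right side tends to $2$ as $t\to0$. The matching upper bound is (9) with $\theta=1/\ln M$. ∎

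### C.2 Proof of Proposition 7

Let $1\le s\le2$ and use the $\ell_s$ norm, so that $D^s=2$. Take the tangent line $x^{s/2}\le\eta+\kappa x$ at $x=\epsilon/\lambda^*$. By (2), Lemma 9 applies with $H=(\kappa/\lambda^*)H^*$ and gives
$$\omega_s(\epsilon)\le\min\{2,\ (\epsilon/\lambda^*)^{s/2}+10\epsilon\}.$$
Since $\|\cdot\|_s\le\|\cdot\|_1$, inequality (9) with $\theta=1/2$ gives $1/\lambda^*\le C\ln M$.

For $s>1$, take $\Psi$ from (F5). On the simplex, $0\le\Psi\le1$ and $0\le\partial_y\Psi\le2$. So the loss
$$\ell_y(p)=\tfrac13\big(2+\Psi(p)-\partial_y\Psi(p)\big)$$
takes values in $[0,1]$. By the identity $\langle\nabla\Psi(p),p\rangle=2\Psi(p)$ and (F5), it satisfies (1) with $\lambda=(s-1)/3$. This proves the upper bound.

For the lower bound, let $M'=\min\{M,\lfloor2^{s/(s-1)}\rfloor\}$, with $M'=M$ if $s=1$. By Hölder's inequality, $\mathcal G$ contains every vector with entries $\pm1/2$ on $M'$ labels and zeros elsewhere. Hence $\mathrm{fat}_1\ge\lfloor\log_2M'\rfloor$. Jensen's inequality and (6), with $n=\lceil1/\epsilon\rceil$, give
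$$\omega_s(\epsilon)\ge\omega(\epsilon)^s\ge c\min\{1,\epsilon\ln M'\}^{s/2}.$$
This matches the upper bound, since $\ln M'\asymp\min\{\ln M,1/(s-1)\}$.

For $s\ge2$, the inequality $\|p-q\|_s^s\le\|p-q\|_2^2$ gives $\omega_s(\epsilon)\le\omega_2(\epsilon)\le C\epsilon$. The laws $\mu_S=\delta_{e_1}$ and $\mu_T=(1-\epsilon)\delta_{e_1}+\epsilon\delta_{e_2}$ have $LC\le\epsilon$ and $LS_s=2\epsilon$. ∎
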